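# THE NUMBER OF CONVEX COMPONENTS OF A PSEUDO-CONVEX OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Summary.** — *We ask how many convex or affine components are needed to write a function of $n$ variables, near a non-critical point, as a monotone quasi-convex function of them. Suppose that the function is $C^3$ and that the principal curvatures of its level surfaces are at least $c|x|^\beta$. For $C^2$ representations the worst case is $1$ if $\beta=0$, $2$ if $\beta=2$, and $n$ for every $\beta>2$. Even when no regularity is required of the representation, for $n\ge3$ one principal curvature vanishing at one point can force $n$ components. Applications to welfare economics and mathematical programming are given.*

**1.** A usual way to recognize that an objective function $F$ of $n$ variables is quasi-convex is to write it as $f(u_1,\dots,u_m)$, with $u_i$ convex or concave and $f$ quasi-convex and suitably monotone. This rule is found in Mangasarian [12] and in Bereanu [2], who showed that the conditions on $f$ are necessary if it is to work for every $u$. It also underlies the modelling language of Agrawal and Boyd [1]. No monotonicity is needed in affine components, so every quasi-convex $F$ has the useless representation $f=F$, $u(x)=x$, with $m=n$. It is natural to ask how far $m$ can be reduced for a given $F$.

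The case $m=1$ is the convexification problem of de Finetti [6] and Fenchel [8], treated by Kannai [9] and by Connell and Rasmusen [4], among others. For a smooth function without critical points, one component suffices locally when the level surfaces have positive principal curvatures. Krylov [11] gave a smooth quasi-convex function of three variables which no smooth change of scale makes convex on any ball. Several components occur in the convex Darboux theorem of Ekeland and Nirenberg [7] (see also Bryant [3]), but no quasi-convexity of the outer function is imposed there. We know of no earlier study of the least $m$ when it is imposed.

Let $F$ be of class $C^3$, with $\nabla F(0)\ne0$ and with level surfaces whose principal curvatures are at least $c|x|^\beta$. We prove the following local results.

* If $\beta=2$, two components suffice: up to a change of scale, $F$ is the ratio of a convex function and an affine one (Theorem 2).
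* For every $\beta>2$, a $C^2$ representation may need all $n$ components. A polynomial of degree at most six is an example with $\beta=4$ (Theorem 3).
* For $n\ge3$ and large $\beta$, all $n$ components may be needed even if the $u_i$ are not differentiable and $f$ is not continuous. This happens for a polynomial whose principal curvatures are all positive near the origin, except for one curvature at the origin itself (Theorem 6).

The last result rests on a class of *rigid* functions, for which the rule yields locally nothing but affine substitutions, however large $m$ is (Theorem 4). The largest generalized eigenvalue belongs to this class wherever it is simple, for matrices of order at least two (§ 7).

## 2. Representations and multipliers

Let $D\subset R^n$ be open and convex, $n\ge2$. Let $I_0,I_1$ be a partition of $\{1,\dots,m\}$, and let $u_i:D\to R$ be affine for $i\in I_0$ and convex for $i\in I_1$. Concave components are covered by a change of sign. Put

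$$K=\{y\mid y_i=0\ (i\in I_0),\ y_i\ge0\ (i\in I_1)\},\qquad \Lambda=\{\lambda\mid\lambda_i\ge0\ (i\in I_1)\}.$$

We call $F=f\circ u$ a *representation with $m$ components* if $f$ is quasi-convex on a convex set $E\supset u(D)$ and $f(y)\le f(z)$ whenever $y,z\in E$ and $z-y\in K$. This is the form in which monotonicity is used in [2], and it makes $F$ quasi-convex. The representation is *smooth* if $E$ is open and $f,u$ are of class $C^2$.

We denote by $m(F)$ the least number of components of a representation on some neighbourhood of the origin, and by $m_s(F)$ the same number for smooth representations. The open ball with centre $a$ and radius $\rho$ is $B(a,\rho)$. The letters $c,C$ denote positive constants which may change from line to line.

The outer function can be eliminated as follows.

**Theorem 1.** *Let $F$ be continuous on $D$ and let $u$ be as above. The following statements are equivalent.*

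(i) *$F$ has a representation $f\circ u$.*

(ii) *For every $x\in D$ there is a vector $\lambda(x)\in\Lambda$, called a multiplier at $x$, such that*

$$F(z)<F(x)\quad\text{implies}\quad\lambda(x)\cdot u(z)<\lambda(x)\cdot u(x).\tag{1}$$

*Proof.* (i) → (ii). The set $S=\{z\mid F(z)<F(x)\}$ is open and convex, and we may suppose it non-empty. We have $f<F(x)$ on the convex hull $\operatorname{co}u(S)$, which therefore misses $u(x)+K$. A polyhedron and a non-empty convex set disjoint from it can be separated by a hyperplane not containing the latter set [13, Theorem 20.2]. This gives $\lambda\in\Lambda$ and $a\le\lambda\cdot u(x)$ such that $\lambda\cdot u\le a$ on $S$, with strict inequality somewhere. A convex function attaining its maximum on an open convex set is constant, so $\lambda\cdot u<a$ throughout $S$.

(ii) → (i). On $E=\operatorname{co}u(D)$ put

$$f(y)=\sup\{F(x)\mid\lambda(x)\cdot y\ge\lambda(x)\cdot u(x)\}.$$

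This function is monotone, and its lower level sets are defined by linear inequalities. By (1), $f\circ u=F$. It is finite, because $y=\sum\theta_ju(z_j)$ gives $F(\sum\theta_jz_j)\le f(y)\le\max F(z_j)$. ∎

Multipliers can be kept bounded when a point is approached from lower levels.

**Lemma 1.** *Let $F=f\circ u$ be a representation of a continuous function on $D\ni0$. Let $S=\{x\mid F(x)<F(0)\}$ and $x_*\in S$. For $x\in S$ near $0$ the multipliers can be chosen so that*

$$\lambda(x)\cdot(u(x)-u(x_*))=1,\qquad|\lambda(x)|\le C.\tag{2}$$

*Proof.* Near $0$ we have $F(x)>F(x_*)$, so the equality is a normalization. Let $\pi$ be the orthogonal projection onto the span of $u(S)-u(x_*)$. For $x\in S$, both this equality and (1) depend only on $\pi\lambda(x)$. The cone $\pi\Lambda$ is finitely generated, hence closed. By Carathéodory's theorem each $\mu\in\pi\Lambda$ has a preimage in $\Lambda$ of norm at most $C|\mu|$. It is thus enough to bound $\pi\lambda(x)$.

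Suppose that $x_k\to0$ in $S$ and $|\pi\lambda(x_k)|\to\infty$. Let $\mu\in\pi\Lambda$ be a limit point of the normalized vectors. Each $z\in S$ satisfies $F(z)<F(x_k)$ for large $k$, whence $\mu\cdot(u(z)-u(x_*))\le0$. The left side is convex on $S$ and vanishes at $x_*$, so it vanishes identically. Hence $\mu=0$, a contradiction. ∎

## 3. Smooth representations

Put

$$\kappa_F(x)=\min\{\nabla^2F(x)(\xi,\xi)\mid|\xi|=1,\ \xi\cdot\nabla F(x)=0\}.$$

This is the least principal curvature of the level surface, multiplied by $|\nabla F|$. Let $\mathcal F_\beta$ be the family of functions of class $C^3$ near $0$ such that $\nabla F(0)\neq0$ and, for some $c>0$,

$$\kappa_F(x)\ge c|x|^\beta\quad\text{near }0.\tag{3}$$

Such a function is pseudo-convex on a small ball. Indeed, on a segment missing $0$ every stationary point is a strict local minimum, so there is at most one. Thus $F$ is quasi-convex on these segments, and by continuity on all. A differentiable quasi-convex function without critical points on an open set is pseudo-convex.

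**Theorem 2.** *Let $F\in\mathcal F_\beta$ with $\beta<3$. There are an affine function $\ell$ with $\ell(0)=1$ and a $C^1$ function $\varphi$ with $\varphi'>0$ such that $u=\ell\,\varphi(F)$ is convex near $0$. Hence $F=\varphi^{-1}(u/\ell)$ and $m(F)\le2$. If $\beta\le2$, one can take $\varphi(t)=e^{Mt}$, and $m_s(F)\le2$.*

*Proof.* Suppose $F(0)=0$. Choose $e$ with $\nabla F(0)\cdot e=1$, and put $b=-\nabla^2F(0)e$ and $\ell=1+b\cdot x$. Where $\varphi$ is twice differentiable,

$$\frac{\nabla^2u}{\ell\varphi'}=A+\frac{\varphi''}{\varphi'}\nabla F\otimes\nabla F,\qquad A=\nabla^2F+\frac{b\otimes\nabla F+\nabla F\otimes b}{\ell}.$$

For $\xi\perp\nabla F(x)$ we have $A(\xi,\xi)\ge c|x|^\beta|\xi|^2$. By the choice of $b$, we also have $|A(\xi,e)|\le C|x||\xi|$. On an arbitrary vector $\xi+\tau e$ the form $\nabla^2u/(\ell\varphi')$ is therefore at least

$$c|x|^\beta|\xi|^2-2C|x||\xi||\tau|+\Big(\frac{\varphi''}{2\varphi'}-C\Big)\tau^2.$$

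This is non-negative once $\varphi''/\varphi'$ exceeds a sufficiently large multiple of $1+|x|^{2-\beta}$. For $\beta\le2$ take $\varphi=e^{Mt}$ with $M$ large.

For $2<\beta<3$ take $\varphi'(t)=\exp\int_0^tM|\tau|^{2-\beta}d\tau$. Since $|F|\le C|x|$, the Hessian of the $C^1$ function $u$ is positive semidefinite off the surface $F=0$. A segment missing $0$ meets this surface at most twice. So $u$ is convex on such segments, and by continuity on all. ∎

Our examples will be defined through their level surfaces. Write $x=(\bar x,s)\in R^{n-1}\times R$.

**Lemma 2.** *Let $\psi(t,\bar x)$ be analytic near $0$ and convex in $\bar x$, with $\psi(0)=0$ and $\psi_t(0)<0$. Define $t=F_0(x)$ by*

$$s+\psi(t,\bar x)=0.\tag{4}$$

*For every $\beta\ge2$ there is $F\in\mathcal F_\beta$, of class $C^4$, with $F-F_0=O(|x|^{\beta+2})$. If $\beta$ is an even integer, $F$ can be taken to be a polynomial of degree at most $\beta+2$.*

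*Proof.* Define $F$ by (4) with $\Psi=\psi+(t^2+|\bar x|^2)^{1+\beta/2}$ in place of $\psi$. Then $F$ is $C^4$ and $F-F_0=O(|x|^{\beta+2})$. Differentiating twice along $\xi\perp\nabla F$ gives

$$-\Psi_t\,\nabla^2F(\xi,\xi)=\Psi_{\bar x\bar x}(\bar\xi,\bar\xi)\ge(t^2+|\bar x|^2)^{\beta/2}|\bar\xi|^2.\tag{5}$$

As $|x|\le C|(t,\bar x)|$ and $|\xi|\le C|\bar\xi|$, this proves (3). For even $\beta$, passing to the Taylor polynomial of degree $\beta+2$ changes $\nabla F$, $\nabla^2F$ and hence $\kappa_F$ by $O(|x|^{\beta+1})$. ∎

**Theorem 3.** *The maximum of $m_s(F)$ over $\mathcal F_\beta$ is $1$ if $\beta=0$, is $2$ if $\beta=2$, and is $n$ if $\beta>2$. For $\beta=4$ it is attained by a polynomial of degree at most six.*

*Proof.* For $\beta=0$ it is classical that $e^{MF}$ is convex near $0$ for large $M$. The other upper bounds come from Theorem 2 and the trivial representation.

For the lower bounds, consider a smooth representation. Put $\lambda=(\nabla f)\circ u$, which is $C^1$ with values in $\Lambda$, and $H_i=\nabla^2u_i$. The Hessian of $f$ is positive semidefinite on vectors orthogonal to $\nabla f$. The chain rule therefore gives

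$$\nabla F=\sum\lambda_i\nabla u_i,\qquad\sum\lambda_iH_i(\xi,\xi)\le\nabla^2F(\xi,\xi)\quad(\xi\perp\nabla F),\tag{6}$$

and each term of the second sum is non-negative. Call $i\in I_1$ *active* if $\lambda_i(0)>0$.

*a) $\beta=2$.* Let $r$ be a coordinate of $\bar x$, and apply Lemma 2 to $\psi=-t-tr$, so that $F_0=s/(1+r)$. If $m=1$, the component is affine or active, and (6) gives $\partial_ru_1(0)=0$ and $H_1(0)e_r=0$. Then $\partial_rF=o(|x|)$, whereas $\partial_rF=-s+o(|x|)$.

*b) $\beta>2$.* Let $d=\lfloor(n-1)/2\rfloor$ and $\bar x=(y,z,r)$ with $y,z\in R^d$. The scalar $r$ is omitted if $n$ is odd. Apply Lemma 2 to

$$\psi=-t-tr+\tfrac12|z-ty|^2.$$

Then $t=F_0(x)=s+O(|x|^2)$, and $F$ has the same derivatives as $F_0$ at $0$ up to order four.

For $b\in R^d$, let $b^y$ and $b^z$ be the vector $b$ placed in the $y$ and $z$ coordinates. The function $F_0$ is constant on the line through $x$ with direction $b^y+tb^z$. Correcting this vector by $o(|x|^3)$, we obtain $\xi\perp\nabla F(x)$ with $\nabla^2F(\xi,\xi)=o(|x|^2)$. For active $i$, (6) gives $|H_i\xi|^2\le\|H_i\|H_i(\xi,\xi)=o(|x|^2)$. Hence

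$$H_i(x)b^y=-s\,H_i(0)b^z+o(|x|).$$

The left side is a gradient. Its circulation around the parallelogram with sides $\varepsilon b^z$ and $\varepsilon e_s$ is zero, so $H_i(0)(b^z,b^z)=0$ in the limit. Since $H_i(0)$ is positive semidefinite, we get

$$H_i(0)b^z=0,\qquad H_i(x)b^y=o(|x|),\qquad H_i(0)e_r=0,\tag{7}$$

the last equality as in *a)*.

Suppose $m<n$, and take $e\ne0$ orthogonal to all $\nabla u_i(0)$. It is orthogonal to $\nabla F(0)=e_s$, so $e=b^y+h^z+ae_r$ with $b,h\in R^d$. From (4),

$$\partial_eF=\frac{(z-ty)\cdot(h-tb)-ta}{1+r+(z-ty)\cdot y}+o(|x|^3).\tag{8}$$

We compare this with $\partial_eF=\sum\lambda_i\partial_eu_i$. The affine components contribute nothing. For an inactive $i\in I_1$, the function $\lambda_i$ attains its minimum $0$ at the origin, so it is $o(|x|)$ and the term is $o(|x|^2)$. By (7) the active terms are $o(|x|)$. The linear part $z\cdot h-sa$ of (8) must therefore vanish, and $e=b^y$.

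Now (7) shows that the active terms are $o(|x|^2)$ too. The quadratic part $-s\,z\cdot b$ of (8) must vanish, so $e=0$, a contradiction. ∎

REMARK. For $2<\beta<3$ the function in *b)* has $m_s(F)=n$, but $m(F)\le2$ by Theorem 2. Lower bounds for arbitrary representations thus require a different argument.

## 4. Rigid functions

From now on $n\ge3$. Let $F_0$ be $C^\infty$ near $0$, with $\nabla F_0(0)\ne0$. Vector fields and their coefficients are $C^\infty$ germs at $0$, and $\nabla_Xv$ is the derivative of $v$ along $X$.

A *ruling* is a field $v$ with $\partial_vF_0=0$ and $\nabla_vv=0$. Its integral curves are the segments $x+\sigma v(x)$, on which $F_0$ and $v$ are constant. Let $\mathcal K$ be the smallest family of fields which contains the rulings, is closed under linear combinations with smooth coefficients, and obeys two rules.

(K1) If $v,w\in\mathcal K$, then $\nabla_wv\in\mathcal K$.

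(K2) Let $v\in\mathcal K$, let $X,w$ be fields, and let $\mu,\gamma$ be functions with $\gamma(0)\ne0$. If $\nabla_wv-\mu w$ and $\nabla_Xv-\mu X-\gamma w$ belong to $\mathcal K$, then $w\in\mathcal K$.

We say that $F_0$ is *rigid* at $0$ if $\mathcal K$ contains all constant fields.

The rules produce directions in which the Hessian of a convex function must vanish if the function is affine along the rulings. They come from two classical facts about relative nullity: its leaves are flat, and its splitting tensor is symmetric with respect to the second fundamental form (see [5]). We need a quantitative form. Its proof, which halves an exponent at each step, is in the spirit of Kohn's multiplier algorithm [10].

If $F_0$ is rigid, a basis of constant fields is reached in finitely many steps from finitely many rulings $v_j$. We scale these so that $|v_j|\le1$, and put

$$\Delta_hg(x)=\sum_j\big[g(x+hv_j(x))+g(x-hv_j(x))-2g(x)\big].$$

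For convex $g$ this is non-negative and non-decreasing in $h>0$.

**Lemma 3.** *Let $F_0$ be rigid at $0$. There are a ball $U$ about $0$ and constants $C>0$ and $\alpha,\theta\in(0,1)$ with the following property. If $g$ is convex and $1$-Lipschitz on $B(a,3\rho)\subset U$, and $\Delta_\rho g\le\delta<1$ on $B(a,\rho)$, then some affine $\ell$ satisfies*

$$|g-\ell|\le C\rho^{2-n}\delta^\alpha\quad\text{on }B(a,\theta\rho).\tag{9}$$

*Proof.* Take $U$ of radius less than one, so small that $\nabla F_0\neq0$ and all steps of the derivation are valid near its closure. By mollification and passage to the limit we may assume $g$ smooth. Let $H=\nabla^2g$. The divergence theorem gives

$$\int_{B(a,\rho)}\operatorname{tr}H\le C\rho^{n-1}.\tag{10}$$

Call a field $w$ *controlled* if

$$\int_{B(a,\theta\rho)}H(w,w)\le C\delta^\alpha$$

for some positive $C,\alpha,\theta$ independent of $g,a,\rho,\delta$. We show that every field in the derivation is controlled.

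For $v=v_j$ we have

$$\Delta_\rho g(x)\ge\int_{-\rho}^{\rho}(\rho-|\sigma|)\,H(v,v)(x+\sigma v(x))\,d\sigma.$$

When $|\sigma|\le\rho/2$, the flow $x\mapsto x+\sigma v(x)$ has bounded Jacobian, and its image of $B(a,\rho)$ contains $B(a,\rho/2)$. Integration in $x$ gives $\int_{B(a,\rho/2)}H(v,v)\le C\rho^{n-2}\delta$. So the $v_j$ are controlled. Linear combinations of controlled fields are controlled, because $H$ is positive semidefinite.

The symmetry of third derivatives gives

$$H(\nabla_Xv,w)-H(\nabla_wv,X)=\partial_X\big(H(v,w)\big)-\partial_w\big(H(v,X)\big)-H(v,[X,w]).\tag{11}$$

For (K1), take $X=\nabla_wv$ and solve (11) for $H(X,X)$. For (K2), the terms in $\mu$ cancel on the left, and we solve for $H(w,w)$ after dividing by $\gamma$. In both cases, if $Z$ is the new field, $H(Z,Z)$ is a sum of terms $H(k,Y)$ and $\partial_{Y_1}(H(k,Y))$. Here $k$ is already controlled and $Y,Y_1$ are fixed smooth fields.

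By the Cauchy–Schwarz inequality and (10),

$$\int_{B(a,\theta\rho)}|H(k,Y)|\le C\rho^{(n-1)/2}\delta^{\alpha/2}.$$

Multiply the expression for $H(Z,Z)$ by a non-negative cut-off function supported in this ball, equal to $1$ on $B(a,\theta\rho/2)$, with gradient at most $C/\rho$. Integration by parts gives

$$\int_{B(a,\theta\rho/2)}H(Z,Z)\le C\rho^{(n-3)/2}\delta^{\alpha/2}\le C\delta^{\alpha/2}.$$

Thus $Z$ is controlled.

After renaming the constants we have $\int_{B(a,\sigma)}\operatorname{tr}H\le C\delta^\alpha$, where $\sigma=2\theta\rho$. Let $\ell$ be tangent to $g$ at $a$. On the sphere $|x-a|=\sigma$, convexity gives $0\le g-\ell\le\sigma\,\partial_\nu(g-\ell)$, with $\nu$ the outer normal. By the divergence theorem, the mean of $g-\ell$ on this sphere is at most $C\sigma^{2-n}\delta^\alpha$. Since $g-\ell$ is non-negative and subharmonic, Poisson's formula yields (9). ∎

**Theorem 4.** *Let $F_0$ be rigid at $0$, and let $F_0=f\circ u$ be a representation, with any number of components, on an open convex set $D\subset U$. Then every ball in $D$ contains a smaller ball on which $F_0$ is represented by only those $u_i$ which are affine there.*

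*Proof.* Shrink the given ball and fix a small $h>0$. The functions $\Delta_hu_i$ are continuous and non-negative. After shrinking again, each of them is identically zero or everywhere positive.

Since $\nabla F_0\ne0$, (1) gives by continuity $\lambda(x)\cdot u\le\lambda(x)\cdot u(x)$ on the level surface through $x$. Hence $\sum\lambda_i(x)\Delta_hu_i(x)\le0$, and $\lambda_i(x)=0$ for the components with $\Delta_hu_i>0$. The others are affine on a smaller ball, by Lemma 3 with $\delta=0$. Theorem 1 applies to them alone. ∎

The next theorem shows that a finite Taylor expansion at one point already retains a lower bound.

**Theorem 5.** *Let $F_0$ be analytic and rigid at $0$, and let its $n$ partial derivatives be linearly independent functions. There is an integer $N$ such that no continuous function $F=F_0+O(|x|^N)$ has a representation with fewer than $n$ components on a neighbourhood of $0$.*

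*Proof.* We may suppose $F_0(0)=0$. By analyticity and independence, there is $k$ such that for every unit vector $b$ the Taylor polynomial of order $k$ of $\partial_bF_0$ at $0$ is non-zero. Compactness in $b$ and the equivalence of norms on polynomials then give

$$\sup_{B(a,\sigma)}|\partial_bF_0|\ge c\sigma^k\qquad(|b|=1;\ a,\sigma\text{ small}).\tag{12}$$

Choose an integer $M\ge2k+4$ with $2-n+\alpha(M-1)\ge2k+4$, and put $N=M^n$.

Suppose that $F=f\circ u$ with $m<n$. After scaling, the $u_i$ are $1$-Lipschitz near $0$. Below, $\varepsilon$ is small and the constants do not depend on it.

*a) An inequality for the multipliers.* Let $e=\nabla F_0(0)/|\nabla F_0(0)|$ and $B_0=B(-2\varepsilon e,\varepsilon)$. We have $F<0$ on $B_0$, so Lemma 1 applies there. The convex functions $g_x=\lambda(x)\cdot u$, $x\in B_0$, are then uniformly Lipschitz near $0$.

Let $x\in B_0$, $\xi\perp\nabla F_0(x)$ and $|\xi|\le\varepsilon$. Let $\sigma$ be a large constant multiple of $\varepsilon^N+|F_0(x+\xi)-F_0(x)|$. Then $\sigma=O(\varepsilon^2)$ and $F(x+\xi-\sigma e)<F(x)$. By (1),

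$$g_x(x+\xi)-g_x(x)\le C\big(\varepsilon^N+|F_0(x+\xi)-F_0(x)|\big).\tag{13}$$

Taking $\xi=\pm\varepsilon v_j(x)$ and adding, we get

$$\sum_i\lambda_i(x)\Delta_\varepsilon u_i(x)\le C\varepsilon^N,\tag{14}$$

where all terms are non-negative.

*b) Choice of a ball.* We claim that there are a set $J$ of $j\le m$ indices and a ball $B(a,\rho)\subset B_0$, with $\rho=\varepsilon^{M^j}$, such that

$$\Delta_\varepsilon u_i\ge\rho\ \text{ on }B(a,\rho)\quad(i\in J),\qquad\Delta_\varepsilon u_i\le\rho^{M-1}\ \text{ on }B(a,\rho/2)\quad(i\notin J).\tag{15}$$

Start with $J=\emptyset$ and $B_0$. If the second condition fails for an index $i$ at a point $a'$, add $i$ to $J$ and pass to $B(a',\rho^M)$. The functions $\Delta_\varepsilon u_i$ are uniformly Lipschitz, so on the new ball $\Delta_\varepsilon u_i\ge\rho^{M-1}-C\rho^M\ge\rho^M$. The first condition is thus preserved, and the process ends after at most $m$ steps.

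*c) Affine approximation.* Since $j<n$, we have $\varepsilon^N\le\rho^M$. By (14) and (15), $0\le\lambda_i(x)\le C\rho^{M-1}$ on $B(a,\rho)$ for $i\in J$. For $i\notin J$, Lemma 3 gives affine functions $\ell_i$ with $|u_i-\ell_i|\le C\rho^{2k+4}$ on $B'=B(a,\theta\rho/2)$.

Consequently, for $x\in B'$, the function $g_x$ differs on $B'$ by at most $C\rho^{2k+4}$ from an affine function with gradient

$$p_x=\sum_{i\notin J}\lambda_i(x)\nabla\ell_i.$$

As $m<n$, some unit vector $b$ is orthogonal to all the $p_x$.

*d) Conclusion.* Let $x\in B(a,\theta\rho/4)$. By (2) and convexity, $g_x(x+\rho^2(x_*-x))\le g_x(x)-\rho^2$. Hence $|p_x|\ge c$.

For $\xi\perp\nabla F_0(x)$ with $|\xi|=\rho^{k+2}$, (13) gives $p_x\cdot\xi\le C\rho^{2k+4}$. The part of $p_x$ orthogonal to $\nabla F_0(x)$ is therefore $O(\rho^{k+2})$. From $b\cdot p_x=0$ and $|p_x|\ge c$ we obtain $|\partial_bF_0|\le C\rho^{k+2}$ throughout $B(a,\theta\rho/4)$. This contradicts (12) for small $\varepsilon$. ∎

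## 5. One vanishing curvature

**Theorem 6.** *For every $n\ge3$ there is a polynomial $P$, pseudo-convex and without critical points on a ball about $0$, with the following properties.*

(i) *At every point of the ball other than $0$, all principal curvatures of the level surface are positive. Near such a point one component suffices.*

(ii) *At $0$ exactly one principal curvature vanishes.*

(iii) *$m(P)=n$.*

*Proof.* We construct a rigid function. Write $x=(r,z,y,s)$, with $y\in R^{n-3}$ and $r,z,s$ scalars. Put $\omega(t)=(t,t^2,\dots,t^{n-3})$ and

$$\eta=y+r\omega,\qquad\zeta=\tfrac12+z-t-\omega\cdot y-\tfrac12|\omega|^2r,\qquad q=\sqrt{r^2+2\zeta},\qquad p=r+q.$$

For $n=3$ the vectors $y,\eta,\omega$ are absent. Let

$$\psi=\tfrac12|\eta|^2+rt+r\zeta+\tfrac13(r^3+q^3-1).$$

For fixed $t$, the variables $(r,\zeta,\eta)$ are affine coordinates in place of $(r,z,y)$. In them the Hessian of $\psi$ is

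$$|d\eta|^2+q^{-1}(p\,dr+d\zeta)^2,$$

which is positive semidefinite of rank $n-2$. Also $\psi(0)=0$ and $\psi_t(0)=-1$. So (4) defines an analytic function $t=F_0(x)$. As in (5), its level surfaces have exactly one zero principal curvature at each point.

We use $(r,p,\eta,t)$ as curvilinear coordinates, the origin being $(0,1,0,0)$. Since $\zeta=\frac12p^2-pr$, solving for $x$ gives

$$x=\Big(0,\ \tfrac12(p^2-1)+t+\omega\cdot\eta,\ \eta,\ \tfrac13(1-p^3)-\tfrac12|\eta|^2\Big)+r\,v,$$

where

$$v=\Big(1,\ -p-\tfrac12|\omega|^2,\ -\omega,\ \tfrac12p^2-t\Big).$$

Subscripts will denote derivatives in these coordinates. The field $v=x_r$ is a ruling. Put $w=(0,1,0,-p)$. Then $x_p=qw$ and $v_p=-w$, so

$$\nabla_wv=-w/q,\qquad\nabla_ww=-e_s/q.\tag{16}$$

With $\dot\omega=d\omega/dt$ we have further

$$v_t=(0,-\omega\cdot\dot\omega,-\dot\omega,-1),\qquad x_\eta\dot\omega=(0,\omega\cdot\dot\omega,\dot\omega,-\eta\cdot\dot\omega),\qquad x_t=(1+\eta\cdot\dot\omega)e_z+rv_t.$$

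Let $X=x_t+p\,x_\eta\dot\omega$. Since $v$ does not depend on $\eta$, we have $\nabla_Xv=v_t$. Using $q+r=p$, we find

$$q\nabla_Xv+X=(1+\eta\cdot\dot\omega)\,w.\tag{17}$$

By (16) and (17), rule (K2) applies with $\mu=-1/q$ and $\gamma=(1+\eta\cdot\dot\omega)/q$. Thus $w\in\mathcal K$. By (K1) and (16), $e_s\in\mathcal K$. Linear combinations then give $e_z$ and $(1,0,-\omega(t),0)$.

Since $\partial_sF_0\ne0$, repeated use of (K1) along $e_s$ gives the fields $(0,0,\omega^{(j)}(t),0)$ for $1\le j\le n-3$. These span the $y$-directions, so $F_0$ is rigid.

If $\partial_bF_0\equiv0$ for a constant vector $b$, then $b$ is everywhere a direction of zero curvature, hence parallel to $v$. The direction of $v$ varies with $p$, so $b=0$. Theorem 5 therefore applies and supplies an integer $N$.

Let $P$ be the polynomial of Lemma 2 for an even $\beta\ge N$. Then (i) follows from (3). Property (ii) holds because $P$ and $F_0$ agree to second order at $0$, and (iii) follows from Theorem 5. ∎

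REMARK. We have not determined the infimum of the exponents $\beta$ for which $\mathcal F_\beta$ contains a function with $m(F)=n$. For $n\ge3$ it is finite by the proof above, and at least $3$ by Theorem 2.

# APPLICATIONS

## 6. Social welfare functions

In [2, § 5] a welfare function is obtained by applying an increasing, quasi-concave aggregation function to concave individual utilities. Our question becomes: how many individuals are needed to account for a given welfare function? The answer can depend strongly on the quasi-concavity of the aggregation.

**Theorem 7.** *For $n\ge3$ there is a polynomial $W$, pseudo-concave with positive partial derivatives on a ball in the positive orthant of $R^n$, such that on this ball:*

(i) *$W$ is a smooth increasing function of two smooth, strictly concave utilities;*

(ii) *$W$ is not a non-decreasing quasi-concave function of fewer than $n$ concave utilities.*

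*Proof.* Take $W=-P$, after an affine change of variables which moves the origin into the positive orthant and makes the gradient of $W$ positive there. Theorem 6 gives (ii) on every ball about this point.

Statement (i) is an elementary case of the construction in [7]. In the coordinates of § 5, $\nabla^2P(0)$ is positive definite on the subspace $dP=dr=0$. So for large $M$ the functions

$$u_\pm=P\pm r+M(P^2+r^2)$$

have positive definite Hessians near $0$. The plane map $(P,r)\mapsto(u_+,u_-)$ is locally invertible, and gives $P=h(u_+,u_-)$ with $\nabla h(0)=(\frac12,\frac12)$. It remains to change signs. ∎

## 7. Non-linear programming

One of the basic functions in [1] is the largest generalized eigenvalue

$$F(A,B)=\max_{\xi\ne0}\frac{\xi\cdot A\xi}{\xi\cdot B\xi},$$

where $A,B$ are symmetric $d\times d$ matrices and $B$ is positive definite. It is a quasi-convex function of $n=d(d+1)$ variables. We show that it cannot be assembled from quasi-convex functions of fewer variables, even when all convex functions are available as components and finite maxima are allowed.

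**Theorem 8.** *Let $d\ge2$. Then $F$ is rigid at every point where the largest eigenvalue is simple. If, on some non-empty open convex set, $F$ is the maximum of finitely many functions having representations $f_j\circ u^j$, then some $u^j$ has at least $d(d+1)$ components.*

*Proof.* Near such a point the eigenvalue $t=F$ and an eigenvector $\xi$ with $\xi\cdot B\xi=1$ are analytic, and

$$dt=\xi\cdot(dA-t\,dB)\xi.\tag{18}$$

For a constant symmetric matrix $Q$ the field $v=(tQ,Q)$ is a ruling. Hence $v\in\mathcal K$ also when $Q$ is variable. With $w=(Q,0)$ we have $\nabla_Xv-(\partial_Xt)w\in\mathcal K$ for every field $X$. If $\xi\cdot Q\xi\equiv0$, rule (K2) with $X=(B,0)$, $\mu=0$, $\gamma=1$ gives $w\in\mathcal K$. By (18), $\mathcal K$ therefore contains all fields tangent to the level surfaces.

Choose such a $w$ with $Q\xi\ne0$ at the given point. If $t_i,\xi_i$ are the other eigenvalues and $B$-orthonormal eigenvectors, the second-order perturbation formula gives

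$$dt(\nabla_ww)=-\nabla^2t(w,w)=-2\sum_i\frac{(\xi_i\cdot Q\xi)^2}{t-t_i}<0.$$

So (K1) supplies a transversal field, and $F$ is rigid.

Adding multiples of $B$ to $A$ varies $t$ with $\xi$ fixed. Simultaneous congruences move $\xi$ over an open set with $t$ fixed. It follows from (18) that the partial derivatives of $F$ are linearly independent. The largest eigenvalue is simple on a dense open set, so by Theorem 5 every representation of $F$ on a ball has at least $n$ components.

Finally let $F=\max_jf_j\circ u^j$. One of these functions, say $G\le F$, equals $F$ on a dense subset of a ball where the eigenvalue is simple. For $x$ in this ball, choose $x_k\to x$ in the subset so that the direction of $x-x_k$ tends to that of $\nabla F(x)$. For large $k$,

$$G(2x_k-x)\le F(2x_k-x)<F(x_k)=G(x_k).$$

Quasi-convexity of $G$ gives $G(x)\ge G(x_k)$, and $G(x_k)\to F(x)$. Thus $G=F$ on the ball, and its representation has at least $n$ components. ∎
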